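# CONTRACTION OF THE POOLING LAYER DETERMINES GENERALIZATION AT LARGE DEPTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A pooling layer shrinks the angles between the features of a randomly initialized convolutional network, and it has been asked whether this contraction measures generalization. We answer the question for wide and deep relu networks with a general pooling layer, including average, max and median pooling. When the depth $L$ and the sample size $N$ grow together, the network that interpolates the training data converges to a population ridge regression solution. The kernel of this regression does not depend on the pooling, and its ridge parameter can be read off at initialization. If the last layer is trained, the parameter is $L^3(1-\rho)/(9\pi^2N)$, where $\rho$ is the cosine similarity of the pooled features of any generic pair of images. If all layers are trained in the kernel regime, it is given instead by the contraction of nearby pairs. In particular, ordinary relu networks that fit noisy labels exactly are Bayes consistent in fixed dimension when their depth lies between a small power of $N$ and $o(N)$.

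## 1 INTRODUCTION

A random relu layer brings any two inputs closer in angle (Cho & Saul, 2009; Daniely et al., 2016). After $L$ wide fully connected layers, their cosine similarity is about $1-9\pi^2/(2L^2)$ (Hayou et al., 2019). This angle contraction is usually regarded as a defect of depth. For a fixed training set, an infinitely wide and infinitely deep relu classifier only returns the majority label (Radhakrishnan et al., 2023). Small angles at initialization have also been proposed as a warning sign in architecture search (Jakub & Nica, 2024).

The paper *Contraction Property of Pooling Layer* (Anonymous) identifies pooling as a second source of contraction. It plots the cosine similarity after pooling against the similarity before pooling, and observes that its most accurate networks give an increasing curve. It leaves two questions open. What is the general law of contraction for pooling in a convolutional network? Can generalization be measured from the contraction at initialization?

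### 1.1 CONTRIBUTION

We answer both questions for wide networks at large depth. Such a network maps different images to almost equidistant features. The differences between these distances carry what the network can learn, and they do not depend on the choice of global pooling. The common distance acts as a ridge penalty, and it is through this number that the pooling affects learning.

Our results are the following.

1. The plot of pooled against unpooled similarity converges, after rescaling, to an explicit increasing curve $\Gamma_P$ that does not depend on the data (Theorem 4.1).
2. The data enter at order $L^{-3}$, through a strictly positive kernel with a $1/\text{distance}$ singularity (Theorem 4.2).
3. We find the limit of the trained predictor for every value of $\lim L/N\in[0,\infty]$ (Theorem 4.3, the main result). All poolings share one learning curve. The position on it is set by $\Gamma_P(1)$ when the last layer is trained, and by $\Gamma_P'(0)$ when all layers are trained.
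4. Above a mild lower bound on the depth, the interpolating network is consistent exactly when $L/N\to0$. Global average pooling is the unique best pooling when $L$ is proportional to $N$ (Corollary 4.4).

### 1.2 RELATED WORK

The infinite-width kernels of convolutional networks were derived by Novak et al. (2019), Arora et al. (2019) and Yang (2020), with tangent kernels introduced by Jacot et al. (2018). The closest work to ours is Xiao et al. (2020). For a fixed training set, they find that the deep tangent kernel is approximately a rank-one matrix plus a multiple of the identity. They also find that global average pooling divides that multiple by about the number of pixels. We let the sample size grow, identify the function that is learned, and treat nonlinear pooling.

At fixed depth, Mei et al. (2021) and Bietti et al. (2021) show that averaging a kernel over a group can save a factor of the group size in samples. Boureau et al. (2010) compare poolings through the mean and variance of pooled features.

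It is well known that a spike on the diagonal of a kernel acts as a ridge penalty (Liang & Rakhlin, 2020; Bartlett et al., 2020). In fixed dimension, however, interpolation with the kernel of a fully connected relu network of fixed depth is inconsistent (Haas et al., 2023). Haas et al. and Radhakrishnan et al. (2023) obtain consistency by changing the activation. Theorem 4.3 shows that relu suffices, in the range of depths between their two negative results.

Our proofs borrow two further ideas. One is the reading of iterated dual activations as branching processes (Liang & Tran-Bach, 2022). The other is the propagation of a smallest eigenvalue through the layers (Agarwal et al., 2021).

### 1.3 NOTATION

| Symbol | Meaning |
|---|---|
| $\mathcal D$, $n$ | the pixel set $\mathbb Z_d^2$ and its size $d^2$ |
| $\mathrm{Ave}$ | the average over a finite set |
| $\mathbb S$ | the images $x:\mathcal D\to\mathbb R^{c_0}$ with $\Vert x\Vert^2:=\mathrm{Ave}_u\lvert x(u)\rvert^2=1$ |
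| $S_h$ | the shift $(S_hx)(u)=x(u+h)$ |
| $\delta(x)$ | $\min_{h\ne0}\Vert x-S_hx\Vert$, taken to be $2$ if $d=1$ |
| $\delta(x,y)$ | $\min\{\delta(x),\delta(y),\min_h\Vert x-S_hy\Vert\}$; the pair is *generic* if this is positive |
| $\sigma$ | the normalized relu $\sqrt2\max(z,0)$, applied entrywise |
| $\hat r$ | its dual, $\hat r(\cos\theta)=(\sin\theta+(\pi-\theta)\cos\theta)/\pi$ |
| $Z$ | a standard Gaussian vector in $\mathbb R^{\mathcal D}$ |
| $\succeq$ | the positive semidefinite (PSD) order |
| $c$, $C$ | positive constants that may depend on the image and filter dimensions, the pooling and the data law |

Products and functions of kernels are taken entrywise.

## 2 THE PROBLEM SETTING

**The network.** We study the convolutional network (CNN) $g^1=W^1*x$, $g^{l+1}=W^{l+1}*\sigma(g^l)$, with $m$ channels and no biases. Convolutions are cyclic, and filters are supported on a $k\times k$ square $B\ni0$ with $2\le k\le d$. We also allow $d=k=1$, which is the fully connected network. The weights are independent centered Gaussians, of variance $1/k^2$ in the first layer and $1/(k^2m)$ afterwards.

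As $m\to\infty$, a channel of layer $l$ becomes $(g^l(S_ux))_{u\in\mathcal D}$ for a centered Gaussian process $g^l$ on $\mathbb S$. Let $\Sigma_l$, $q_l$ and $\rho_l$ be its covariance, variance and correlation, and let $\Theta_l$ be its tangent kernel. With $(AK)(x,y)=\mathrm{Ave}_{h\in B}K(S_hx,S_hy)$, we have $\Sigma_1=\Theta_1=A[\langle x(0),y(0)\rangle]$ and

$$\Sigma_{l+1}=A\big[\sqrt{q_l\otimes q_l}\;\hat r(\rho_l)\big],\qquad \Theta_{l+1}=\Sigma_{l+1}+A\big[\hat r'(\rho_l)\,\Theta_l\big].\tag{1}$$

Terms with a zero variance are read as zero.

**The pooling.** A **pooling layer** is a finite list of coordinatewise nondecreasing functions $P_j:\mathbb R^{\mathcal D}\to\mathbb R$ such that

$$P_j(az+b\mathbf 1)=aP_j(z)+b\qquad(a>0,\ b\in\mathbb R).$$

Each $P_j$ is Lipschitz, and its gradient is almost everywhere a probability vector. The layer is **global** if each $P_j$ is shift invariant. The list of all coordinates, denoted $\mathrm{id}$, means no pooling.

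We write $P$ for a uniformly chosen member of the list. Expectations include this choice, and conditional expectations also condition on it.

Pooling is applied to every channel of $\sigma(g^L)$ and is followed by a linear readout. Put $\varphi=P\circ\sigma$ and $\mathbf g_x=(g^L(S_ux))_u$. The kernel of the pooled features and the tangent kernel of the whole network are

$$K_L(x,y)=\mathbb E\,\varphi(\mathbf g_x)\varphi(\mathbf g_y),$$

$$\tilde K_L(x,y)=K_L(x,y)+\sum_{u,v}\Theta_L(S_ux,S_vy)\,\mathbb E\,\partial_u\varphi(\mathbf g_x)\,\partial_v\varphi(\mathbf g_y).\tag{2}$$

We take the standard formulas (1) and (2) as the definition of the infinite-width model. The cosine similarity of the pooled features is $\rho^P_L(x,y)=K_L(x,y)/\sqrt{K_L(x,x)K_L(y,y)}$.

**Training.** Let $(X_i,Y_i)_{i\le N}$ be independent copies of $(X,Y)\in\mathbb S\times\mathbb R$. Gradient flow on the squared loss, started from zero output, gives the minimum-norm interpolant. We denote it by $\hat f_{\rm last}$ for the kernel $K_L$ and by $\hat f_{\rm all}$ for the kernel $\tilde K_L$. No explicit regularization is used.

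**Assumption 2.1.**

(a) $\mathbb EY^2<\infty$.

(b) For some $D>4$, an independent copy $X'$ of $X$, and all $s>0$,
$$\mathbf P\big(\min_h\|X-S_hX'\|\le s\big)\le Cs^D,\qquad \mathbf P(\delta(X)\le s)\le Cs^{D/2}.$$

(c) Either the pooling is global, or $(S_hX,Y)$ has the law of $(X,Y)$ for every $h$.

Condition (b) says that the data have intrinsic dimension at least $D$ and are rarely almost periodic. If $c_0n\ge6$, it holds with $D=c_0n-1$ for every bounded density on $\mathbb S$, because the images fixed by a nonzero shift form a subspace of codimension at least $c_0n/2$.

Let $f^*$ be the conditional expectation of $Y$ given the orbit of $X$ under shifts. It is the best shift-invariant predictor, and it is the Bayes predictor whenever $\mathbb E[Y\mid X]$ is shift invariant.

## 3 EXAMPLES

Let $Z^\alpha=(1-\alpha)Z+\sqrt{1-(1-\alpha)^2}\,Z'$, where $Z'$ is an independent copy of $Z$. Define the **contraction curve**

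$$\Gamma_P(\alpha)=\tfrac12\,\mathbb E\big(P(Z)-P(Z^\alpha)\big)^2=\sum_{p\ge1}w_p\big(1-(1-\alpha)^p\big),\qquad 0\le\alpha\le1.\tag{3}$$

Here $w_p$ is the squared norm of the degree-$p$ Hermite component of $P_j$, averaged over $j$. The curve is increasing and concave. Its chord slope and initial slope are

$$v_P=\Gamma_P(1)=\mathrm{Ave}_j\mathrm{Var}\,P_j(Z),\qquad e_P=\Gamma_P'(0)=\mathbb E|\nabla P(Z)|^2.$$

### 3.1 ARE THE POOLINGS INTERCHANGEABLE?

They are, up to a change in the sample size. By Theorem 4.3, the number of samples needed for a given test error is proportional to $Lv_P$ if the last layer is trained, and to $Le_P$ if all layers are trained. Table 1 lists these constants. The variances of the maximum and the median are the classical asymptotics as $n\to\infty$.

| Pooling | $v_P$ | $e_P$ |
|---|---|---|
| none | $1$ | $1$ |
| average over $p\times p$ windows | $1/p^2$ | $1/p^2$ |
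| global average | $1/n$ | $1/n$ |
| global max | $v_{\max}\sim\pi^2/(12\log n)$ | $1$ |
| global median, $n$ odd | $\sim\pi/(2n)$ | $1$ |
| $\eta\max+(1-\eta)\mathrm{Ave}$ | $\frac1n+\eta^2(v_{\max}-\frac1n)$ | $\frac1n+\eta^2(1-\frac1n)$ |

Table 1: The two slopes of the contraction curve.

Thus global average pooling saves a factor $n$ in samples. Global max pooling saves a factor of order $\log n$ when the last layer is trained, and nothing when all layers are trained. The gap $v_P\ll e_P$ is superconcentration in the sense of Chatterjee (2014).

## 4 THEORETICAL ANALYSIS OF CONTRACTION AND GENERALIZATION

The image size, filter size and pooling layer are fixed throughout. We measure contraction by $\alpha^P_L=\frac{2L^2}{9\pi^2}(1-\rho^P_L)$.

**Theorem 4.1.** Fix $\delta_0>0$. Consider the pairs $x\neq y$ with $\delta(x),\delta(y)\ge\delta_0$ and $\|x-S_hy\|\ge\delta_0$ for all $h\ne0$. Uniformly over these pairs, as $L\to\infty$,
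$$\alpha^P_L(x,y)=\Gamma_P\big(\min\{\alpha_L^{\rm id}(x,y),1\}\big)+o(1).$$
For every fixed generic pair, $1-\rho_L^P(x,y)\sim 9\pi^2v_P/(2L^2)$.

The two images may be arbitrarily close to each other. Fixed pairs gather at the end of the curve, and nearby pairs trace out the rest. The next theorem shows where the information about the data is kept.

**Theorem 4.2.** There is a symmetric kernel $\tau$, independent of the pooling and invariant under simultaneous shifts, with the following properties.

(a) $c/\|x-y\|-C\le\tau(x,y)\le C/\|x-y\|$.

(b) Let $\mathcal T(x,y)=\mathrm{Ave}_h\,\tau(x,S_hy)$. For every global pooling there are functions $\bar b_L$ such that every generic pair satisfies
$$\rho^P_L(x,y)=\bar b_L(x)\bar b_L(y)+\frac{9\pi^2}{L^3}\big(\mathcal T(x,y)+o(1)\big).$$

(c) $\iint\tau\,d\nu\,d\nu>0$ for every nonzero finite signed measure $\nu$ of total mass zero with $\iint\|x-y\|^{-1}d|\nu|\,d|\nu|<\infty$.

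Let $T$ be the integral operator with kernel $\mathcal T$ for the law of $X$, compressed to the shift-invariant functions of mean zero. By Assumption 2.1(b) and Theorem 4.2(a), it is Hilbert–Schmidt. It is also positive and injective: apply Theorem 4.2(c) to such a function times the shift-averaged law of $X$. Define

$$f_\lambda=\mathbb EY+T(T+\lambda)^{-1}(f^*-\mathbb EY),\qquad f_0=f^*,\qquad f_\infty=\mathbb EY,$$

and let $\mathcal E(\lambda)=\|f_\lambda-f^*\|_{L^2}^2$. By the spectral theorem, the **learning curve** $\mathcal E$ is continuous on $[0,\infty]$, and it is strictly increasing unless $f^*$ is constant. Neither $f_\lambda$ nor $\mathcal E$ depends on the pooling.

**Theorem 4.3.** Suppose that Assumption 2.1 holds, that $L\ge N^a$ for some $a>3/D$, and that $L/N\to\omega\in[0,\infty]$ as $N\to\infty$. Then, in probability,

$$\|\hat f_{\rm last}-f_{\omega v_P/2}\|_{L^2}\to0,\qquad \|\hat f_{\rm all}-f_{3\omega e_P}\|_{L^2}\to0 .$$

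Combining this with Theorem 4.1, for any fixed generic pair $x,y$,

$$\text{excess risk of }\hat f_{\rm last}=\mathcal E\left(\frac{L^3\big(1-\rho_L^P(x,y)\big)}{9\pi^2N}\right)+o_{\mathbf P}(1),\tag{4}$$

where the excess is measured over $f^*$. One cosine similarity at initialization therefore locates the network on the learning curve.

**Corollary 4.4.** Suppose that Assumption 2.1 holds, $f^*$ is not constant, and $L\ge N^a$ with $a>3/D$.

(a) Each of the two interpolants converges to $f^*$ if and only if $L/N\to0$. It converges to the constant $\mathbb EY$ if and only if $L/N\to\infty$.

(b) We have $1/n\le v_P\le e_P\le1$. If $0<\omega<\infty$, global average pooling is the unique minimizer of the limiting risk for both kinds of training.

(c) To reach the same limiting risk at the same depth, training all layers takes $6e_P/v_P$ times as many samples as training the last layer. This factor equals $6$ for linear pooling and is larger otherwise.

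For last-layer training, the result also holds for finite networks.

**Corollary 4.5.** The conclusion of Theorem 4.3 for $\hat f_{\rm last}$ holds for the random network with $m\ge(NL)^{40}$ channels.

## 5 DISCUSSION AND LIMITATION

Formula (4) separates two sources of contraction. Extra depth reduces $1-\rho$ but increases $L^3(1-\rho)$, so it hurts. This agrees in direction with the observations of Jakub & Nica (2024). Extra contraction by pooling reduces both quantities, so it helps.

When all layers are trained, random pairs are the wrong pairs to inspect. By Table 1, mixed pooling with a suitable $\eta^2\asymp(\log n)/n$ contracts random pairs exactly as much as median pooling. Yet median pooling then needs of order $n/\log n$ times more samples. The difference shows only in the slope of the contraction curve at nearby pairs.

Contraction does not see the labels, so it cannot determine the curve $\mathcal E$ itself. It determines the position on that curve, and hence the ranking of poolings for every task covered by Assumption 2.1.

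Our analysis has several limits:

- The constants depend on the image size, and the proofs need the depth to exceed the mixing time of the filters, which is of order $d^2$ for small filters. We report no experiments.
- We do not treat zero padding, normalization layers or skip connections, so the particular architectures tested by Anonymous are not covered.
- The width is much larger than the depth. Different effects appear when the two are comparable (Li & Nica, 2024; Matveev et al., 2026).
- We do not claim that the exponents $3/D$ and $40$ are optimal.

## 6 CONCLUSION

In a wide and deep relu CNN, depth acts as a ridge penalty and the pooling layer sets its strength. That strength is a slope of the contraction curve at initialization. In this regime contraction determines how pooling affects the test error, and a network that fits noisy labels exactly is consistent over a wide range of depths.

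## REFERENCES

N. Agarwal, P. Awasthi, and S. Kale. A deep conditioning treatment of neural networks. *ALT*, 2021.

Anonymous. Contraction property of pooling layer. Manuscript under double-blind review.

S. Arora, S. Du, W. Hu, Z. Li, R. Salakhutdinov, and R. Wang. On exact computation with an infinitely wide neural net. *NeurIPS*, 2019.

P. Bartlett, P. Long, G. Lugosi, and A. Tsigler. Benign overfitting in linear regression. *PNAS*, 2020.

A. Bietti, L. Venturi, and J. Bruna. On the sample complexity of learning under geometric stability. *NeurIPS*, 2021.

Y.-L. Boureau, J. Ponce, and Y. LeCun. A theoretical analysis of feature pooling in visual recognition. *ICML*, 2010.

S. Chatterjee. *Superconcentration and Related Topics*. Springer, 2014.

Y. Cho and L. Saul. Kernel methods for deep learning. *NeurIPS*, 2009.

A. Daniely, R. Frostig, and Y. Singer. Toward deeper understanding of neural networks. *NeurIPS*, 2016.

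M. Haas, D. Holzmüller, U. von Luxburg, and I. Steinwart. Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension. *NeurIPS*, 2023.

S. Hayou, A. Doucet, and J. Rousseau. On the impact of the activation function on deep neural networks training. *ICML*, 2019.

A. Jacot, F. Gabriel, and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.

C. Jakub and M. Nica. Depth degeneracy in neural networks: Vanishing angles in fully connected ReLU networks on initialization. *JMLR*, 25, 2024.

M. Li and M. Nica. Differential equation scaling limits of shaped and unshaped neural networks. *TMLR*, 2024.

T. Liang and A. Rakhlin. Just interpolate: Kernel "ridgeless" regression can generalize. *Annals of Statistics*, 2020.

T. Liang and H. Tran-Bach. Mehler's formula, branching process, and compositional kernels of deep neural networks. *JASA*, 2022.

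M. Matveev, P. Esser, G. Kutyniok, and M. Seleznova. Deviations from the NTK regime in CNNs under joint depth-width scaling. arXiv:2611.25624, 2026.

S. Mei, T. Misiakiewicz, and A. Montanari. Learning with invariances in random features and kernel models. *COLT*, 2021.

R. Novak et al. Bayesian deep convolutional networks with many channels are Gaussian processes. *ICLR*, 2019.

A. Radhakrishnan, M. Belkin, and C. Uhler. Wide and deep neural networks achieve consistency for classification. *PNAS*, 2023.

L. Xiao, J. Pennington, and S. Schoenholz. Disentangling trainability and generalization in deep neural networks. *ICML*, 2020. arXiv:1912.13053.

G. Yang. Tensor programs II: Neural tangent kernel for any architecture. arXiv:2006.14548, 2020.

## A EXPANSION OF THE KERNELS AT LARGE DEPTH

In all appendices,
$$\ell=L+\tfrac32\log L,\qquad \varepsilon^2=\frac{9\pi^2}{2\ell^2}.$$

We have $\hat r(0)=1/\pi$, $\hat r'(\cos\theta)=1-\theta/\pi$ and $\hat r''(\rho)=1/(\pi\sqrt{1-\rho^2})$. So the Taylor coefficients of $\hat r$ are nonnegative, and those of even order $p$ are positive and decay like $p^{-5/2}$. Also $\hat r(1)=\hat r'(1)=1$.

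In the variable $s=2-2\rho$, the map $\hat r$ becomes $s\mapsto s-H(s)$. Here $H'=\theta/\pi\in[0,1]$, $cs^{3/2}\le H(s)\le s/2$, and $H(s)=\frac2{3\pi}s^{3/2}+O(s^{5/2})$. In the variable $t=3\pi/\sqrt s$, the map and the derivative $\hat r'$ become

$$t\mapsto t+1+\frac3{2t}+O(t^{-2}),\qquad \hat r'=1-\frac3t+O(t^{-3}).\tag{5}$$

**Lemma A.1.** There are an integer $l_0$ and a symmetric kernel $\tau$, invariant under simultaneous shifts and satisfying Theorem 4.2(a), such that the following hold for all $x\ne y$ and $L\ge l_0$.

(a) $q_L=1+O(e^{-cL})$, $\Theta_L(x,x)=Lq_L(x)$, and $0<\rho_{l_0}(x,y)\le1-c\|x-y\|^2$.

(b) There is a positive number $t_L$ with $-C\le t_L-\ell\le C/\|x-y\|$ such that, for all $u$,
$$\Sigma_L(S_ux,S_uy)=1-\varepsilon^2\ell^2/t_L^2+O(e^{-cL}).$$

(c) We have
$$\Sigma_L(x,y)=1-\varepsilon^2+\frac{2\varepsilon^2}L\tau_L(x,y),\qquad 4\Theta_L(x,y)=\ell-\tfrac12+\tilde\tau_L(x,y),$$
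where $\tau_L$ and $\tilde\tau_L$ converge pointwise to $\tau$ and are at most $C/\|x-y\|$ in absolute value.

*Proof.* On functions of $u\in\mathcal D$, the operator $A$ averages over the shifts in $B$. It preserves the mean. By Fourier analysis, it multiplies the standard deviation by at most some $\gamma\in(0,1)$.

Write $q=q_l(S_ux)$ and $q'=q_l(S_uy)$. By (1), $q_{l+1}=Aq_l$ and $\Theta_l(x,x)=lq_l(x)$. Since $\|x\|=\|y\|=1$,
$$|q-1|\le C\gamma^l,\qquad |q-q'|\le C\gamma^l\|x-y\|.$$

Let $s_l(u)=\mathbb E(g^l(S_ux)-g^l(S_uy))^2$, let $\bar s_l$ be its mean over $u$, and let $s^\circ_l(u)=2-2\rho_l(S_ux,S_uy)$. Then
$$s_l=(\sqrt q-\sqrt{q'})^2+\sqrt{qq'}\,s_l^\circ,\qquad s_{l+1}=A\big[s_l-\sqrt{qq'}\,H(s_l^\circ)\big].$$
It follows that $\bar s_l/2\le\bar s_{l+1}\le\bar s_l$, with $\bar s_1=\|x-y\|^2$. For large $l$ we also get $\bar s_{l+1}\le\bar s_l-c(\bar s_l-C\gamma^{2l})_+^{3/2}$. Hence $\bar s_l\to0$ uniformly in $x,y$.

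Since $s_l(u)\le n\bar s_l$, for large $l$ we have $\bar s_{l+1}\ge\bar s_l-C\bar s_l^{3/2}\ge\gamma^{1/2}\bar s_l$. Thus $\bar s_l\ge c\gamma^{l/2}\|x-y\|^2$. This gives $s^\circ_l=s_l+O(\gamma^l\bar s_l)$, and therefore
$$s_{l+1}=A[s_l-H(s_l)]+O(\gamma^l\bar s_l^{3/2}).$$

Let $\iota_l$ be the standard deviation of $s_l$ over $u$, divided by $\bar s_l$. The map $s\mapsto s-H(s)$ is 1-Lipschitz, so it does not increase standard deviations. Hence $\iota_{l+1}\le\gamma^{1/2}\iota_l+C\gamma^l$ for large $l$. Both $s_l(u)$ and $s_l^\circ(u)$ are therefore $\bar s_l(1+O(e^{-cl}))$. This proves (a) for a large enough $l_0$.

Put $t_l=3\pi/\sqrt{\bar s_l}$. By (5),
$$t_{l+1}=t_l+1+\frac3{2t_l}+O(t_l^{-2}+e^{-cl}).$$
Choose $l_0$ so large that these increments lie in $[1/2,2]$ for $l\ge l_0$. Then $t_l-\frac32\log t_l-l$ has increments $O(l^{-2})$, uniformly in $x,y$. We define $\tau(x,y)$ to be its limit.

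The sequence stays within $O(1)$ of $t_{l_0}-\frac32\log t_{l_0}$, and $t_{l_0}\asymp1/\|x-y\|$. This proves Theorem 4.2(a). Moreover
$$t_L-\ell=\big(t_L-\tfrac32\log t_L-L\big)+\tfrac32\log(t_L/L).$$
So $t_L-\ell$ tends to $\tau(x,y)$ and lies between $-C$ and $C/\|x-y\|$. Since $\Sigma_L=(q+q'-s_L)/2$, we obtain (b). The first half of (c) follows with $\tau_L=\frac L2(1-\ell^2/t_L^2)+o(1)$.

Finally, let $E_l(u)=\Theta_l(S_ux,S_uy)-t_l/4+1/8$. We use the identity
$$1+\Big(1-\frac3t\Big)\Big(\frac t4-\frac18\Big)=\frac14\Big(t+1+\frac3{2t}\Big)-\frac18.$$
Together with (1) and (5), it gives $E_{l+1}=A[\hat r'(\rho_l)E_l]+O(l^{-2})$. After enlarging $l_0$,
$$\|E_{l+1}\|_\infty\le(1-2/t_l)\|E_l\|_\infty+Cl^{-2}.$$
Hence $\|E_L\|_\infty\le C/\|x-y\|$. Also $E_L\to0$, because $\sum_l1/t_l=\infty$. Take $\tilde\tau_L=t_L-\ell+4E_L(0)$. $\square$

We also need a linearization of the pooling. Let $(G,V)\in\mathbb R\times\mathbb R^{\mathcal D}$ be jointly centered Gaussian, with $\mathrm{Var}\,G\in[1/2,2]$ and $\mathbb E|V|^2\le C$. Then, uniformly over such pairs,

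$$\varphi(G\mathbf 1+\varepsilon V)=\sigma(G)+\varepsilon\sqrt2\,\mathbf 1_{G>0}\,P(V)+o(\varepsilon)\quad\text{in }L^2.\tag{6}$$

Indeed, the error vanishes when $|G|>\varepsilon|V|$. This event has probability $1-o(1)$, and the error is always at most $C\varepsilon|V|$.

## B PROOF OF THEOREM 4.1

*Proof.* Take any sequence of pairs as in the theorem. By Lemma A.1(b), we may pass to a subsequence on which $\ell^2/t_L^2\to\alpha\in[0,1]$. The same lemma shows that $(\mathbf g_x,\mathbf g_y)$ has covariance
$$(1-\varepsilon^2)\mathbf 1\mathbf 1^\top+\varepsilon^2\big(\mathbf C_\alpha+o(1)\big),$$
where $\mathbf C_\alpha$ is the covariance of $(Z,Z^\alpha)$.

Let $G=g^L(x)$. The Gaussian vector $\big(G,(\mathbf g_x-G\mathbf 1)/\varepsilon,(\mathbf g_y-G\mathbf 1)/\varepsilon\big)$ converges in law to $(G_0,Z-Z_0\mathbf 1,Z^\alpha-Z_0\mathbf 1)$, where $G_0$ is standard normal and independent of $(Z,Z^\alpha)$.

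Put $\Phi=\varphi(\mathbf g_x)$ and $\Psi=(\varphi(\mathbf g_y)-\varphi(\mathbf g_x))/\varepsilon$. By (6),
$$\mathbb E\Phi^2\to1,\qquad \mathbb E\Phi\Psi\to0,\qquad \mathbb E\Psi^2\to2\Gamma_P(\alpha).$$
Therefore
$$1-\rho^P_L=\tfrac{\varepsilon^2}2\big(\mathbb E\Psi^2-(\mathbb E\Phi\Psi)^2+o(1)\big)=\varepsilon^2(\Gamma_P(\alpha)+o(1)).$$
Since $\Gamma_{\rm id}(\alpha)=\alpha$ and $\Gamma_P$ is continuous, the uniform statement follows. For a fixed generic pair, $\alpha=1$. $\square$

## C PROOF OF THEOREM 4.2

Part (a) was proved in Lemma A.1. For the rest we treat both kinds of training together. Let

$$(\mathcal K,\Lambda)=\Big(\frac L{2\varepsilon^2}K_L,\ \frac{Lv_P}2\Big)\qquad\text{or}\qquad(\mathcal K,\Lambda)=\big(4\tilde K_L,\ 3Le_P\big).\tag{7}$$

Put $\pi_{uv}=\mathrm{Ave}_j\,\mathbb E\partial_uP_j(Z)\,\mathbb E\partial_vP_j(Z)$ and $\kappa_P(x,y)=\sum_{u,v}\pi_{uv}\tau(S_ux,S_vy)$. The weights $\pi_{uv}$ are nonnegative and sum to one. For global pooling they all equal $n^{-2}$, so $\kappa_P=\mathcal T$.

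**Lemma C.1.** Let $\delta\to0$ and $L\delta\to\infty$. There are numbers $R\ge cL$ and functions $b_L,\kappa_L$ such that
$$\mathcal K(x,y)=R\,b_L(x)b_L(y)+\kappa_L(x,y)\qquad\text{if }\delta(x,y)\ge\delta,$$
$$\mathcal K(x,x)=R\,b_L(x)^2+(1+o(1))\Lambda,\qquad b_L(x)=1+o(1)\qquad\text{if }\delta(x)\ge\delta.$$
The $o(1)$ terms are uniform, $|\kappa_L(x,y)|\le C/\delta(x,y)$, and $\kappa_L\to\kappa_P$ at every generic pair.

*Proof.* Let $\eta=1/(L\delta(x,y))$, which is uniformly $o(1)$. By Lemma A.1 we can write, in law,
$$\mathbf g_x=G\mathbf 1+\varepsilon V,\qquad \mathbf g_y=G\mathbf 1+\varepsilon V'.$$
Here $G\sim\mathcal N(0,1-\varepsilon^2)$ is independent of the Gaussian vector $(V,V')$. That vector has covariance $I+O(\eta)$, with $\mathbb EV_uV'_v=\frac2L\tau_L(S_ux,S_vy)$.

With probability $1-o(1)$ we have $\nabla\varphi(\mathbf g_x)=\sqrt2\,\mathbf 1_{G>0}\nabla P(V)$, and likewise for $y$. The law of $(V,V')$ is within $O(\eta)$ of the standard Gaussian law in total variation. Hence

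$$\mathbb E\,\partial_u\varphi(\mathbf g_x)\partial_v\varphi(\mathbf g_y)=\pi_{uv}+o(1),\qquad \mathbb E|\nabla\varphi(\mathbf g_x)|^2=e_P+o(1).\tag{8}$$

*The kernel $K_L$.* Let $F_x=\mathbb E[\varphi(\mathbf g_x)\mid G]$. Multiply the cross-covariance of $V$ and $V'$ by a parameter running from $0$ to $1$. The estimate (8) holds uniformly along this path, so Gaussian integration by parts gives
$$K_L(x,y)=\mathbb EF_xF_y+\frac{2\varepsilon^2}L\sum_{u,v}(\pi_{uv}+o(1))\,\tau_L(S_ux,S_vy).$$

Define $F_*$ like $F_x$, with $Z$ in place of $V$. Coupling $V$ with $Z$ gives $|F_x-F_*|\le C\varepsilon/(L\delta(x))$, and $\|F_*\|_2\to1$. Let $b_L(x)=\mathbb EF_xF_*/\|F_*\|_2$. Splitting $F_x$ and $F_y$ into components along and orthogonal to $F_*$ gives
$$\mathbb EF_xF_y=b_L(x)b_L(y)+O(\varepsilon^2\eta^2).$$
Multiply by $R=L/(2\varepsilon^2)$. The last error becomes $O(\eta/\delta(x,y))$, which proves the off-diagonal claim. On the diagonal, (6) gives
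$$K_L(x,x)=\mathbb EF_x^2+\mathbb E\,\mathrm{Var}(\varphi(\mathbf g_x)\mid G)=b_L(x)^2+\varepsilon^2(v_P+o(1)).$$

*The kernel $\tilde K_L$.* Let $\psi=\sum_u\partial_u\varphi$. It is bounded, equals $\sqrt2$ on the positive orthant, and vanishes on the negative orthant. So the function
$$\chi(z,z')=\mathbb E\,\psi(G\mathbf 1+\varepsilon z)\psi(G\mathbf 1+\varepsilon z')-1$$
satisfies $|\chi|\le C\varepsilon(|z|+|z'|)$. The density of $(V,V')$ relative to the standard Gaussian law is $1+O(\eta)$ in $L^2$. By Cauchy–Schwarz,
$$\mathbb E\,\psi(\mathbf g_x)\psi(\mathbf g_y)=1+\chi_L+O(\varepsilon\eta),$$
where $\chi_L=O(\varepsilon)$ does not depend on $x,y$.

Insert Lemma A.1(c) and (8) into (2), and use $K_L=1+o(1)$. With $R=4+(\ell-\frac12)(1+\chi_L)$ and $b_L=1$, we get
$$4\tilde K_L(x,y)=R+\sum_{u,v}(\pi_{uv}+o(1))\,\tilde\tau_L(S_ux,S_vy)+o(1).$$
On the diagonal, $\mathbb E\psi(\mathbf g_x)^2=1+o(1)$, and the terms with $u=v$ have $\Theta_L=L+o(1)$. Thus
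$$4\tilde K_L(x,x)=\ell+(4L-\ell)e_P+o(L)=R+(1+o(1))\,3Le_P.\qquad\square$$

*Proof of part (b).* Apply the lemma to $K_L$ and set $\bar b_L(x)=b_L(x)/\sqrt{K_L(x,x)}$. The claim follows because $2\varepsilon^2/L\sim9\pi^2/L^3$. $\square$

*Proof of part (c).* By Lemma A.1(c) and dominated convergence,
$$9\pi^2\iint\tau\,d\nu\,d\nu=\lim_{L\to\infty}L^3\iint\Sigma_L\,d\nu\,d\nu.$$
We find a PSD part of $\Sigma_L$ of size $L^{-3}$ that $\nu$ does not annihilate. If (1) is read as the generating function of a branching random walk, this part is the event that exactly one particle survives.

Let $j=l_0+1$. Define
$$\Sigma^0_j=0,\qquad \rho^0_l=\Sigma_l^0/\sqrt{q_l\otimes q_l},\qquad \Sigma^0_{l+1}=A\big[\sqrt{q_l\otimes q_l}\,\hat r(\rho_l^0)\big].$$
Expand $\hat r$ in its Taylor series and use the binomial formula and the Schur product theorem. By induction, $0\preceq\Sigma_l^0\preceq\Sigma_l$ and
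$$\Sigma_{l+1}-\Sigma^0_{l+1}\succeq A\big[\hat r'(\rho^0_l)(\Sigma_l-\Sigma^0_l)\big].$$
Iterating gives

$$\Sigma_L(x,y)\succeq\sum_{h\in\mathcal D}M_L^h(x,y)\,\Sigma_j(S_hx,S_hy).\tag{9}$$

The kernels $M^h_L$ are PSD with nonnegative entries. Their sum lies between $\prod_{l=j}^{L-1}\inf\hat r'(\rho_l^0)$ and $\prod_{l=j}^{L-1}\sup\hat r'(\rho_l^0)$.

Each value of $\rho^0_{l+1}$ is a combination of values of $\hat r(\rho_l^0)$ with nonnegative weights. By Cauchy–Schwarz and Lemma A.1(a), the total weight lies in $[1-Ce^{-cl},1]$. So $\rho^0_l$ lies between the solutions, started at $0$, of
$$\overline\rho_{l+1}=\hat r(\overline\rho_l),\qquad \underline\rho_{l+1}=(1-Ce^{-cl})\,\hat r(\underline\rho_l).$$
In the variable $t$, the upper solution is $l+O(\log l)$ by (5). The lower solution tends to $1$ and has $t\le Cl$. Its extra factor therefore changes $t$ by $O(l^3e^{-cl})$ per step, so it too has $t=l+O(\log l)$. Hence $\hat r'(\rho^0_l)=1-3/l+O(l^{-2}\log l)$ uniformly. Since also $\hat r'(\rho_l^0)\ge1/2$,
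$$c\le L^3\sum_hM^h_L\le C.$$

Along a subsequence, each $L^3M_L^h$ has a weak-$*$ limit $M^h$ in $L^\infty(|\nu|\otimes|\nu|)$. Each limit defines a PSD operator on $L^2(|\nu|)$, and at least one is nonzero. Fix such an $h$.

Write $\rho_{l_0}=\sum_i\phi_i\otimes\phi_i$ with continuous $\phi_i$. By Lemma A.1(a), distinct images have feature vectors $(\phi_i)_i$ that are neither equal nor opposite. By the Stone–Weierstrass theorem, the functions
$$\phi=\sqrt{q_{l_0}}\times(\text{a monomial of even degree in the }\phi_i)$$
span a dense subspace of $C(\mathbb S)$. So one of them satisfies
$$\iint M^h(x,y)\,\phi(S_hx)\phi(S_hy)\,d\nu\,d\nu>0,$$
since otherwise the PSD operator $M^h$ would vanish on a dense subspace.

The even Taylor coefficients of $\hat r$ are positive and $0\in B$, so $\Sigma_j\succeq c_\phi\,\phi\otimes\phi$ for some $c_\phi>0$. Inserting this in (9) shows that the limit is positive. $\square$

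## D LOWER BOUND OF THE SMALLEST EIGENVALUE

**Lemma D.1.** Let $\delta=N^{-a'}$ and $L\ge N^a$, with $0<a'<2a/3$. Suppose that $\delta(x_i,x_{i'})\ge\delta$ for all distinct $i,i'\le N+1$. Then, in both cases of (7), the Gram matrix of $\mathcal K$ on these images is $\succeq(1-o(1))\Lambda I$, uniformly as $N\to\infty$.

*Proof.* We first work with Gram matrices on the set of all $n(N+1)$ shifted images. On this set $A$ is an average of conjugations by permutations, so it preserves bounds of the form $\succeq\mu I$.

*The covariance.* By Lemma A.1(a) and diagonal dominance, the entrywise power $\rho_{l_0}^{\,p}$ is $\succeq I/2$ for $p\ge C\delta^{-2}\log N$. Summing these terms of the Taylor series of $\hat r$ gives
$$\rho_{l_0+1}\succeq\mu_{l_0+1}I,\qquad \mu_{l_0+1}=c\,\delta^3(\log N)^{-3/2}.$$

Let $f$ be a power series with nonnegative coefficients and $f(1)=1$. For a correlation matrix $\rho\succeq\mu I$,

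$$f(\rho)=f(\rho-\mu I)+(1-f(1-\mu))I\succeq(1-f(1-\mu))I.\tag{10}$$

So $\rho_l\succeq\mu_lI$, where $\mu_{l+1}=(1-Ce^{-cl})(1-\hat r(1-\mu_l))$. By (5), the numbers $t'_l=3\pi/\sqrt{2\mu_l}$ satisfy
$$t'_{l+1}=(1+O(e^{-cl}))\big(t'_l+1+O(1/t'_l)\big).$$
Hence $t'_l=l+O(\log l+t'_{l_0+1})$. Since $t'_{l_0+1}=O(\delta^{-3/2}\log N)=o(L)$, we conclude that $\Sigma_L\succeq(1-o(1))\varepsilon^2I$.

*The tangent kernel.* Fix $\eta\in(0,1)$. By (10) with $f=\hat r'$, we have $\hat r'(\rho_l)\succeq\beta_lI$, where $\beta_l=(3+o(1))/l$ uniformly for $\eta L\le l\le L$. If $\Theta_l\succeq\vartheta_lI$, the Schur product theorem gives
$$\hat r'(\rho_l)\Theta_l\succeq\vartheta_lI+\beta_l\,\mathrm{diag}(\Theta_l-\vartheta_lI).$$
So we may take $\vartheta_{l+1}=\vartheta_l+\beta_l(l\min q_l-\vartheta_l)$, starting from $0$ at layer $\lceil\eta L\rceil$. This is an Euler scheme for $\vartheta'=3-3\vartheta/l$, and it gives $\vartheta_L/L\to\frac34(1-\eta^4)$. Since $\eta$ is arbitrary, $\Theta_L\succeq(\frac34-o(1))L\,I$.

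*After pooling.* By (2) and (8), the Gram matrix of $\tilde K_L$ is at least
$$(\tfrac34-o(1))L\,\mathrm{diag}\big(\mathbb E|\nabla\varphi(\mathbf g_{x_i})|^2\big)\succeq(\tfrac34-o(1))Le_PI.$$

For $K_L$, the covariance bound lets us write $g^L=g'+\varepsilon'\mathbf Z$ on the shifted images. Here $\varepsilon'=(1-o(1))\varepsilon$, the vector $\mathbf Z$ is standard Gaussian, and $g'$ is an independent Gaussian vector. Given $g'$, the variables $\varphi(\mathbf g_{x_i})$ are independent. So the Gram matrix of $K_L$ is at least
$$\mathrm{diag}\big(\mathbb E\,\mathrm{Var}(\varphi(\mathbf g_{x_i})\mid g')\big).$$
By Lemma A.1, a difference of two coordinates of $g'$ has variance $2\varepsilon^2(1+o(1))-2\varepsilon'^2=o(\varepsilon^2)$. Now (6), with $G=g'(x_i)$, shows that each diagonal entry is $\varepsilon^2(v_P+o(1))$. $\square$

## E PROOF OF THEOREM 4.3

*Proof.* Rescaling a kernel does not change its interpolant $\hat f$. So we use (7), put $\lambda=\lim\Lambda/N$, and prove that $\hat f\to f_\lambda$.

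Choose $a'$ with $2/D<a'<2a/3$, and let $\delta=N^{-a'}$. Add a test sample $(X_{N+1},Y_{N+1})$. Let $\mathcal G$ be the event that $\delta(X_i,X_{i'})\ge\delta$ for all distinct $i,i'\le N+1$. Its complement has probability $O(N^2\delta^D+N\delta^{D/2})=o(1)$.

We identify a function of $(X,Y)$ with its vector of $N+1$ sample values. For random vectors, $z\approx z'$ means that $\mathbf 1_{\mathcal G}|z-z'|^2/N\to0$ in probability.

**Step 1: test images near the training set.** Suppose that the $N$ training images are separated as in $\mathcal G$. By Lemma D.1, the squared norm of $\hat f$ in the Hilbert space of $\mathcal K$ is at most $2\sum_{i\le N}Y_i^2/\Lambda$.

The squared $\mathcal K$-distance between any two images is at most $CL$. For $K_L$ this follows from Lemma A.1(b), since $\varphi$ is Lipschitz. For $\tilde K_L$ it follows from $|\Theta_L|\le CL$. Comparing $\hat f(x)$ with $\hat f(X_1)=Y_1$ gives
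$$\hat f(x)^2\le C\sum_{i\le N}Y_i^2=O_{\mathbf P}(N).$$
The test images that violate $\mathcal G$ have mass $O_{\mathbf P}(N\delta^D+\delta^{D/2})=o_{\mathbf P}(1/N)$. So they contribute $o_{\mathbf P}(1)$ both to the risk and to $\|\hat f-f_\lambda\|_{L^2}^2$.

**Step 2: leave-one-out residuals.** On $\mathcal G$, Lemma C.1 writes the Gram matrix as
$$\mathbf K=R\,bb^\top+\boldsymbol\kappa+\Lambda\,\mathrm{diag}(1+o(1)).$$
The entries of $b$ are $1+o(1)$. The matrix $\boldsymbol\kappa$ has zero diagonal and entries $O(1/\delta)=o(\Lambda)$.

Let $Q=\Lambda\mathbf K^{-1}$. By Lemma D.1, $\|Q\|\le1+o(1)$. Moreover
$$\Lambda/Q_{ii}=\min\{z^\top\mathbf Kz:z_i=1\}.$$
Take $z\perp b$ with all its other entries equal. Then $|z|^2=1+O(1/N)$ and $\sum_{i'}|z_{i'}|\le3$, so the minimum is at most $(1+o(1))\Lambda$. Hence $Q_{ii}=1+o(1)$ uniformly in $i$.

Let $\zeta_i$ be the residual at sample $i$ of the interpolant of the other $N$ samples. Block inversion gives $\zeta_i=(QY)_i/Q_{ii}$. Therefore

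$$\zeta\approx QY,\qquad |\zeta|\le2|Y|\ \text{ on }\mathcal G\text{ for large }N.\tag{11}$$

The second bound makes $\mathbf 1_{\mathcal G}|\zeta|^2/N$ uniformly integrable.

**Step 3: an approximate inverse.** Let $\xi$ be a square-integrable variable of mean zero, of the form $f(X)$ or $Y-f(X)$ with $f$ shift invariant. Put $(\mathcal T\xi)(x)=\mathbb E[\mathcal T(x,X)\xi]$. By Assumption 2.1(c),
$$\mathbb E[\kappa_P(x,X)\xi]=(\mathcal T\xi)(x).$$
Indeed, either $\kappa_P=\mathcal T$, or $\mathbb E[\tau(x,S_hX)\xi]$ does not depend on $h$.

Extend $\kappa_L$ by zero to pairs with $\delta(x,y)<\delta$. Since $D>4$, we have $\mathbb E\,\delta(X,X')^{-2}<\infty$. So $\kappa_L\to\kappa_P$ in $L^2$ by dominated convergence. It follows that
$$\|\boldsymbol\kappa\|_F=O_{\mathbf P}(N),\qquad \boldsymbol\kappa\xi/N\approx\mathcal T\xi.$$
For a fixed bounded kernel and bounded $\xi$, the second relation is a variance computation. The general case follows by $L^2$ approximation and the bound $|\boldsymbol\kappa\xi|\le\|\boldsymbol\kappa\|_F|\xi|$.

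Let $p=\lim\Lambda/(N+\Lambda)\in[0,1]$. For a constant $\beta$, put
$$z=\xi+\Big(\frac{\beta(N+\Lambda)}R-\langle\xi,b\rangle\Big)\frac b{|b|^2}.$$
Then $z\approx\xi$, because $\mathbb E\xi=0$ and $(N+\Lambda)/(RN)\to0$. Also $R\,bb^\top z=\beta(N+\Lambda)b$. Hence
$$\frac{\mathbf Kz}{N+\Lambda}\approx\beta+(1-p)\mathcal T\xi+p\,\xi.$$
Applying the bounded matrix $Q$ gives

$$Q\big(\beta+(1-p)\mathcal T\xi+p\,\xi\big)\approx p\,\xi.\tag{12}$$

**Step 4: the case $0<\lambda\le\infty$.** Take $\xi=Y-f_\lambda(X)$. For finite $\lambda$, the definition of $f_\lambda$ shows that $\mathcal T\xi-\lambda f_\lambda$ is constant. So, for finite or infinite $\lambda$, there is a $\beta$ with
$$\beta+(1-p)\mathcal T\xi+p\,\xi=pY.$$
Since $p>0$, relations (11) and (12) give $\zeta\approx\xi$. By exchangeability and uniform integrability,
$$\mathbb E\big[\mathbf 1_{\mathcal G}(\hat f(X_{N+1})-f_\lambda(X_{N+1}))^2\big]=\frac{\mathbb E[\mathbf 1_{\mathcal G}|\zeta-\xi|^2]}{N+1}\to0.$$
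Together with Step 1, this proves the claim.

**Step 5: the case $\lambda=0$.** Now $p=0$, and (12) says that $Qf\approx0$ for every $f$ of the form $\beta+\mathcal T\xi$. Since $T$ is self-adjoint and injective, such functions approximate $f^*$ in $L^2$. For each of them, (11) gives $\zeta\approx Q(Y-f)$, and $\|Q\|\le1+o(1)$. By exchangeability and uniform integrability,
$$\limsup_{N\to\infty}\mathbb E\big[\mathbf 1_{\mathcal G}(Y_{N+1}-\hat f(X_{N+1}))^2\big]\le\mathcal R^*,\qquad \mathcal R^*:=\mathbb E(Y-f^*(X))^2.$$

By Assumption 2.1(c), either $\hat f$ is shift invariant or $f^*(X)=\mathbb E[Y\mid X]$. In both cases the risk of $\hat f$ is $\mathcal R^*+\|\hat f-f^*\|_{L^2}^2$.

Let $U$ be the conditional expectation of $\mathbf 1_{\mathcal G}(Y_{N+1}-\hat f(X_{N+1}))^2$ given the training set. By Step 1,
$$U=\mathcal R^*+\|\hat f-f^*\|_{L^2}^2-o_{\mathbf P}(1).$$
Since $U\ge0$ and $\limsup\mathbb EU\le\mathcal R^*$, we conclude that $\|\hat f-f^*\|_{L^2}\to0$ in probability. $\square$

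## F PROOF OF COROLLARIES 4.4 AND 4.5

*Proof of Corollary 4.4.* For (a), apply Theorem 4.3 along subsequences on which $L/N$ converges in $[0,\infty]$, and use that $\mathcal E$ is strictly increasing.

By (3), $v_P=\sum_pw_p$ and $e_P=\sum_pp\,w_p$. So $v_P\le e_P$, with equality exactly when every $P_j$ is linear. Since $\nabla P_j$ is a probability vector, $e_P\le1$ and
$$w_1=\mathrm{Ave}_j|\mathbb E\nabla P_j(Z)|^2\ge1/n.$$
Thus $v_P$ or $e_P$ equals $1/n$ exactly when every $P_j$ is linear with uniform weights. This proves (b). Part (c) follows by equating the two ridge parameters $Lv_P/(2N_{\rm last})$ and $3Le_P/N_{\rm all}$. $\square$

*Proof of Corollary 4.5.* Let $\hat\Sigma_l$ be the covariance of layer $l$ of the finite network given the earlier layers. Let $\hat K$ be the inner product of its pooled features, averaged over channels.

Each fixed integer moment of the pixel-averaged variance grows by a factor of at most $1+C/m$ per layer. These moments are therefore bounded for $L\le m$. So $\hat\Sigma_l$ satisfies the covariance recursion in (1), with an error per layer that is $O(m^{-1/2})$ in every fixed $L^p$. In particular, the variances are correct up to $O(Lm^{-1/2})$.

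On the cone $|s|\le w$, the map $(w,s)\mapsto w\hat r(s/w)$ has both partial derivatives in $[0,1]$. Taking $w=\sqrt{qq'}$ and summing over the layers gives
$$\|\hat\Sigma_L(x,y)-\Sigma_L(x,y)\|_{L^4}\le CL^{3/2}m^{-1/4}.$$
Couple the two Gaussian vectors through the matrix square root, which is $\frac12$-Hölder. Since $\varphi$ is Lipschitz,
$$\|\hat K(x,y)-K_L(x,y)\|_{L^2}\le CLm^{-1/8}$$
uniformly in $x,y$.

By Lemma D.1, the inverse of the training Gram matrix of $K_L$ has norm $O_{\mathbf P}(L^2)$. The resolvent identity now shows that the two interpolants differ in $L^2$ by $O_{\mathbf P}(N^2L^5m^{-1/8})$. This tends to zero when $m\ge(NL)^{40}$. $\square$
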